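\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\pre}[1]{\langle #1\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nat}{\sym{nat}}
\newcommand{\s}{\sym{s}}

\title{A Bar Criterion for Static Dependency Pairs\\ in Higher-Order Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subterm criterion of the static dependency pair method applies when recursive calls take an argument apart. We introduce a dual criterion, the \emph{bar criterion}, for recursions that supply a functional argument with a longer and longer prefix of its input. It is syntactic and decidable. It accepts suitable rewrite rules for Spector's bar recursion, modified bar recursion and the infinite product of selection functions. We prove that a finite plain function-passing system terminates if each of its recursion components satisfies one of the two criteria, without assuming confluence or left-linearity. The numerical functions computed by the orthogonal systems accepted in this way are exactly the provably recursive functions of second-order arithmetic, whereas the subterm criterion alone gives those of Peano arithmetic. The same argument allows certain applications of functional variables to be filtered out, and usable rules to be computed afterwards, when the result is first-order. We also show that the bar criterion cannot be combined with arbitrary proofs of non-loopingness.
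\end{abstract}

\section{Introduction}

Higher-order rewrite systems (HRSs) \cite{Nip91,MN98} rewrite simply-typed $\lambda$-terms modulo $\beta\eta$, and are a standard model of functional programs. Some of these programs terminate although they have recursive calls in which no argument becomes smaller.

For example, let us represent an infinite sequence by a function, and let $\pre X=\lambda\alpha k.\sym{cons}(\alpha,k,X)$ be the operator that puts $X$ in front of a sequence. The infinite product of selection functions of Escard\'o and Oliva \cite{EO15} can be defined by the following HRS $R_{\sym{prod}}$, where $\circ$ is composition:
\[\left\{\begin{array}{rcl}
\sym{cons}(A,0,X)&\to&X\\
\sym{cons}(A,\s(K),X)&\to&A(K)\\
\sym{prod}(E,N,Q,0)&\to&\sym{move}(E,N,Q)\\
\sym{prod}(E,N,Q,\s(K))&\to&\sym{rest}(E,N,Q,\sym{move}(E,N,Q),K)\\
\sym{rest}(E,N,Q,X,K)&\to&\sym{prod}(E,\s(N),Q\circ\pre X,K)\\
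\sym{move}(E,N,Q)&\to&E\bigl(N,\lambda x.(Q\circ\pre x)(\lambda k.\sym{prod}(E,\s(N),Q\circ\pre x,k))\bigr)
\end{array}\right.\]
Here $Q:(\nat\to\nat)\to\nat$ assigns an outcome to each infinite sequence of moves. The functional $E$ chooses the $N$-th move, given the outcome of every candidate.

The static dependency pair method \cite{KS07,KISB09} uses strong computability to adapt the dependency pairs of Arts and Giesl \cite{AG00} to such systems. Suzuki, Kusakari and Blanqui \cite{SKB11} equipped it with accessibility, argument filterings and usable rules, as a basis for automated provers. It has since grown into a general framework \cite{FK19,GHKV24}. For $R_{\sym{prod}}$, the method produces the pair
\begin{equation}\label{eq:pair}
\sym{move}^\sharp(E,N,Q)\to\sym{prod}^\sharp(E,\s(N),Q\circ\pre x,k).
\end{equation}
Each argument on the right is unchanged, larger than before, or a new variable. Pairs with new variables are singled out as an obstacle at the end of \cite{SKB11}. The computable subterm criterion of \cite{FK19} treats those that come from structural recursion on infinitely branching data, but (\ref{eq:pair}) is not of that kind. The system terminates because of \emph{continuity}: after sufficiently many compositions, $Q\circ\pre{x_0}\circ\dots\circ\pre{x_n}$ no longer consults its argument, and this argument is where the recursive call is made.

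Recursion of this kind is called bar recursion \cite{Spe62}, and its normalization has a long history. Spector's recursor was treated with infinite terms by Tait \cite{Tai71} and Vogel \cite{Vog76}, and with sets of terms by Bezem \cite{Bez85}. Berger \cite{Ber05} and Coquand and Spiwack \cite{CS07} gave general methods that also cover modified bar recursion \cite{BBC98,BO05}. Their methods apply to left-linear, non-overlapping constructor rules, and require a separate mathematical proof that each constant is total in a domain model. To our knowledge, no automatic termination criterion for simply-typed rewriting covers these recursions.

In this paper, we bring the continuity argument into the static dependency pair method. All results concern \emph{finite, plain function-passing} HRSs.

First, we define the \emph{bar criterion}, a decidable condition on recursion components. An HRS terminates if each component satisfies the bar criterion or the subterm criterion (Theorem \ref{th:bar}). The rules may overlap, repeat variables and match under abstractions. The criterion does require that prefixes be built by composition, as in $R_{\sym{prod}}$, with symbols that are never matched on.

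Second, we show that certain applications of functional variables can be replaced by a first-order variable that stays fixed along a chain. The filterings of \cite{SKB11} keep all the arguments of a variable, and every rule becomes usable once a variable is applied to anything but distinct bound variables. Theorem \ref{th:fo} lifts both restrictions for these applications, provided that the filtered problem is first-order.

Third, we determine the strength of the method. The orthogonal HRSs accepted by the two decidable criteria compute exactly the provably recursive functions of second-order arithmetic (Theorem \ref{th:strength}). With the subterm criterion alone, they compute those of Peano arithmetic.

These results cannot be obtained with the usual notion of chain, for which the bar criterion is unsound (Proposition \ref{pr:kleene}). We therefore rebuild the method on a computability predicate for \emph{sequences} of terms. This predicate owes its idea to Bezem's sets of terms and to Scarpellini's model of convergent sequences \cite{Sca71}.

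Section 2 fixes notation, and Section 3 develops the method for sequences. Section 4 presents the bar criterion, and Section 5 the result on usable rules. Section 6 determines the strength of the criteria, and Section 7 concludes.

\section{Preliminaries}

We follow \cite{MN98,SKB11}. Simple types are built from finitely many base types, and $\Sigma$ is a finite set of typed function symbols. A \emph{term} is a simply-typed $\lambda$-term in $\eta$-long $\beta$-normal form. It has the shape $\lambda\ol x.a(\ol t)$, where $a$ is a symbol or a variable. We call $a$ its \emph{top}, $\ol t$ its \emph{arguments}, and the base-type term $a(\ol t)$ its \emph{body}.

Applications $t\,u$, compositions $t\circ u=\lambda x.t(u\,x)$ and instances $t\theta$ are understood to be normalized, and substitution avoids capture. We often omit $\eta$-expansions. A subterm is always an occurrence, and a variable bound above it counts as free in it. A subterm of $t$ is \emph{stable} if it does not lie in an argument of a free variable of $t$.

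A \emph{rule} $l\to r$ consists of two terms of the same base type with $top(l)\in\Sigma$ and $FV(r)\subseteq FV(l)$. Its bound variables are named apart from each other and from its free variables. A rule displayed at a functional type stands for the result of applying both sides to fresh variables. An \emph{HRS} $R$ is a set of rules, and $\to$ replaces an instance $l\theta$ by $r\theta$ in any context. The tops of left-hand sides are the \emph{defined} symbols, and the other symbols are \emph{constructors}. An HRS is \emph{orthogonal} if its left-hand sides are linear higher-order patterns without overlaps. Such an HRS is confluent \cite{MN98}.

\begin{proposition}[\cite{MN98}]\label{pr:subst}
If $s\to^*t$ and $\theta(x)\to^*\theta'(x)$ for all $x$, then $s\theta\to^*t\theta'$. In particular, application and composition preserve $\to^*$.
\end{proposition}

\begin{definition}[Safe terms \cite{Bla00,SKB11}]\label{def:safe}
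Let $l'$ be an argument of a left-hand side $l$. The set $Acc(l')$ is generated by the following clauses, in which terms are not $\eta$-expanded:
\begin{enumerate}\setcounter{enumi}{-1}
\item $l'\in Acc(l')$;
\item $t\in Acc(l')$ if $t$ is a stable base-type subterm of $l'$ and $FV(t)\subseteq FV(l')$;
\item $t\in Acc(l')$ if $\lambda x.t\in Acc(l')$ and $x\notin FV(l')$;
\item $t\in Acc(l')$ if $t\,x\in Acc(l')$, where $x$ stands for the $\eta$-long form of a variable outside $FV(t)\cup FV(l')$;
\item $t\in Acc(l')$ if $f(\ol t)\in Acc(l')$, $f\in\Sigma$, and some $t_j$ is $\lambda\ol x.t$, where $t$ has base type and contains none of $\ol x$;
\item $t_j\in Acc(l')$ if $x(\ol t)\in Acc(l')$ for a variable $x\notin FV(\ol t)\cup FV(l')$.
\end{enumerate}
The normal forms of those $t\in Acc(l')$ with $FV(t)\subseteq FV(l')$ are \emph{safe} for $l'$ and for $l$. An HRS is \emph{plain function-passing} (PFP) if, in each rule $l\to r$, every free variable of $r$ is safe for $l$.
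\end{definition}

For left-hand sides that are patterns, this is the PFP class of \cite{SKB11}. Unless stated otherwise, $R$ is from now on a finite PFP-HRS.

\begin{definition}[Pairs and components]
A \emph{static dependency pair} consists of a rule $l\to r$ and a subterm $v=f(v_1,\dots,v_\ell)$ of $r$, its \emph{call}, such that $f$ is defined and no $f(v_1,\dots,v_j)$ with $j\le\ell$ is safe for $l$. We write it $l^\sharp\to v^\sharp$, where $\sharp$ replaces the top symbol by a fresh marked copy. There is an arc from this pair to $l'^\sharp\to v'^\sharp$ if $top(v)=top(l')$. A \emph{component} is the set of pairs on a non-empty closed path.
\end{definition}

We write $s\sqsupseteq t$ if $FV(t)\subseteq FV(s)$ and the body of $t$ is a stable subterm of $s$, for some naming of the bound variables outside $FV(s)$. We write $s\sqsupset t$ if, moreover, this subterm is not the body of $s$. We use the subterm criterion \cite{HM07,KISB09} in the form that projects on an argument.

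\begin{definition}[Subterm criterion]
A component $C$ satisfies the \emph{subterm criterion} if one can select an argument position for each marked symbol so that, in every pair of $C$, the selected arguments $s$ on the left and $t$ on the right satisfy $s\sqsupseteq t$, with $s\sqsupset t$ in at least one pair.
\end{definition}

Finally, we write $f\leadsto g$ if $g$ occurs in the right-hand side of a rule for $f$. A symbol $g$ is \emph{auxiliary} for $f$ if $f\leadsto^+g$ but not $g\leadsto^*f$. In that case every symbol reachable from $g$ is also auxiliary for $f$. A term is \emph{elementary} for a rule $l\to r$ if all its symbols are auxiliary for $top(l)$.

\section{Uniform Static Dependency Pair Method}

In this section, we replace terms by sequences of terms, and termination by termination with a common bound. The bound ignores the first argument of symbols such as $\sym{cons}$. This will allow a sequence of longer and longer prefixes to be computable.

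\begin{definition}[Guards]\label{def:guard}
A \emph{set of guards} is a set $\G\subseteq\Sigma$ such that each $g\in\G$ satisfies the following conditions:
\begin{enumerate}
\item the first argument of $g$ has a type $b\to\sigma$ with $b$ a base type, and its second argument has a base type;
\item $g$ does not occur in any argument of a left-hand side of $R$;
\item every rule for $g$ has the form $g(A,l_2,\dots,l_\ell)\to r$ with $A$ a variable, and each occurrence of $A$ in $r$ is the displayed one in a subterm $A(u,\ol w)$ or $g'(A,u,\ol w)$, where $g'\in\G$ and $l_2\sqsupset u$.
\end{enumerate}
\end{definition}

Thus a guard consults its first argument only at indices smaller than its second. For instance, $\{\sym{cons}\}$ is a set of guards for $R_{\sym{prod}}$. We fix a set of guards $\G$, possibly empty. A position in a term is \emph{hidden} if it is in the first argument of a guard, and \emph{visible} otherwise. A rewrite step is visible if its redex is.

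\begin{definition}[Height]
A \emph{walk} from $t$ is a finite sequence of moves starting at the body of $t$. A move is either a rewrite step or a \emph{descent} to the body of a visible argument, whose bound variables are given fresh names. The \emph{cost} of a walk is its number of descents and visible steps. The \emph{height} $h(t)\in\N\cup\{\infty\}$ is the supremum of these costs if $t$ is terminating, and $\infty$ otherwise.
\end{definition}

Heights are invariant under renaming. A \emph{root reduct} of $a(\ol t)$ is a term $r\theta$ such that $a(\ol l)\to r$ is a rule and $t_j\to^*l_j\theta$ for all $j$.

\begin{lemma}\label{lm:height}
\begin{enumerate}
\item If a move leads from $t$ to $u$, then $h(u)\le h(t)$. If it is a descent or a visible step, then $h(u)+1\le h(t)$.
\item Let $s$ be an argument of a left-hand side. Then $s\sqsupseteq t$ implies $h(t\theta)\le h(s\theta)$, and $s\sqsupset t$ implies $h(t\theta)+1\le h(s\theta)$.
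\item Suppose that all arguments of $t=a(t_1,\dots,t_\ell)$ terminate, and that its visible arguments and its root reducts have height at most $M$. Then $h(t)\le(\ell+1)M+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is immediate. In item 2, the path in $s$ to the body of $t$ meets neither a free variable nor a guard. Hence descents along this path lead from the body of $s\theta$ to that of $t\theta$.

In item 3, an infinite reduction from $t$ would pass through a root reduct, so $t$ terminates. Before its first descent or root step, a walk costs at most $M$ in each visible argument and nothing in a hidden one. That move costs $1$, and the remainder costs at most $M$.
\end{proof}

From here on, a \emph{sequence} $t=(t_n)_{n\in\N}$ consists of terms of one type. Operations on sequences of terms and substitutions are pointwise, and a single term is identified with a constant sequence. The letters $D,D',\ldots$ denote infinite subsets of $\N$. ``Almost all'' means all but finitely many, and $D'\subseteq^*D$ means that almost all elements of $D'$ are in $D$.

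\begin{definition}[Uniform computability]
A sequence $t$ is \emph{bounded} on $D$ if there is $M\in\N$ with $h(t_n)\le M$ for almost all $n\in D$. It is \emph{divergent} on $D$ if, for each $M\in\N$, we have $h(t_n)>M$ for almost all $n\in D$.

By induction on types, a sequence $t$ of type $\sigma_1\to\dots\to\sigma_\ell\to b$, with $b$ a base type, is \emph{uniformly computable} (UC) on $D$ if $t\,u_1\cdots u_\ell$ is bounded on $D'$ whenever $D'\subseteq^*D$ and the sequences $u_1,\dots,u_\ell$ are UC on $D'$. A symbol is UC if its constant sequence is UC on $\N$.
\end{definition}

At base types, UC means bounded. All three properties pass from $D$ to any $D'\subseteq^*D$, and they are unaffected by changing $t_n$ outside $D$ or at finitely many $n$. Uniform computability is preserved by application. A sequence that is not bounded on $D$ is divergent on some subset of $D$. We use these facts without mention.

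\begin{lemma}\label{lm:uc}
\begin{enumerate}
\item If $t$ is UC on $D$ and $t_n\to^*t'_n$ for almost all $n\in D$, then $t'$ is UC on $D$.
\item Every sequence of variables is UC on $D$, and every sequence that is UC on $D$ is bounded on $D$.
\item If all symbols of a term $w$ are UC, and $\theta(x)$ is UC on $D$ for all $x\in FV(w)$, then $w\theta$ is UC on $D$.
\item Let $f\in\Sigma$, and suppose that $f(\ol t)$ is not bounded on $D$. Suppose also that its arguments terminate for almost all $n\in D$, and that its visible arguments are bounded on $D$. Then there are a rule $f(\ol l)\to r$, a set $D'\subseteq D$ and a sequence $\theta$ such that $\ol t\to^*\ol l\theta$ at every index in $D'$, and $r\theta$ is divergent on $D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from Proposition \ref{pr:subst} and Lemma \ref{lm:height}(1).

We prove the two parts of item 2 together by induction on types. If $x$ is a sequence of variables and $\ol u$ are UC, then $\ol u$ are bounded. Since $x(\ol u)$ has no root reduct, it is bounded by Lemma \ref{lm:height}(3). If $t$ is UC, we apply each $t_n$ to distinct fresh variables. These form UC sequences, so the bodies of the $t_n$ form a bounded sequence.

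Item 3 is proved by induction on $w=\lambda\ol x.a(\ol w)$. Let $\ol u$ be UC on $D'\subseteq^*D$, and let $\theta'=\theta[\ol x:=\ol u]$. Then $(w\theta)\ol u=(a\theta')(\ol w\theta')$ is an application of sequences that are UC on $D'$.

For item 4, Lemma \ref{lm:height}(3) shows that, for every large $M$, there are infinitely many $n\in D$ at which some root reduct has height greater than $M$. We choose increasing indices for increasing $M$. As $R$ is finite, infinitely many of these choices use the same rule.
\end{proof}

The next lemma adapts the corresponding lemma of \cite{SKB11}.

\begin{lemma}\label{lm:safe}
Let $l'$ be an argument of a left-hand side. If $l'\theta$ is UC on $D$ and $t$ is safe for $l'$, then $t\theta$ is UC on $D$.
\end{lemma}

\begin{proof}
We prove the conclusion for all $t\in Acc(l')$, all $D$ and all $\theta$ such that $l'\theta$ and every $\theta(x)$ with $x\notin FV(l')$ are UC on $D$. The lemma follows by restricting $\theta$ to $FV(l')$. We use induction on Definition \ref{def:safe}, where clause 0 is trivial.
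\begin{enumerate}
\item Here $l'\sqsupseteq t$, so Lemmas \ref{lm:height}(2) and \ref{lm:uc}(2) apply.
\item We have $t\theta=((\lambda x.t)\theta)\,\theta(x)$.
\item If $u$ is UC on $D'\subseteq^*D$, then $(t\theta)u=(t\,x)\theta[x:=u]$ is UC on $D'$ by the induction hypothesis.
\item The symbol $f$ is not a guard. So $t\theta$ is the body of a visible argument of the bounded sequence $f(\ol t)\theta$.
\item Let $\ol u$ be UC on $D'\subseteq^*D$, with $(t_j\theta)\ol u$ of base type. We modify $\theta$ by sending $x$ to $\lambda\ol y\,\ol z.w(y_j\ol u)$, where $w$ is a variable of the type needed to make this well typed. This sequence is UC on $D'$ by Lemma \ref{lm:uc}(2,3). By the induction hypothesis, $\lambda\ol z.w((t_j\theta)\ol u)$ is UC, and hence bounded, on $D'$. Therefore $(t_j\theta)\ol u$ is bounded on $D'$.\qedhere
\end{enumerate}
\end{proof}

\begin{definition}[Uniform chain]
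A \emph{uniform chain} consists of a set $D$ and, for each $i\in\N$, a pair $p_i$ with rule $l_i\to r_i$ and call $v_i$, and a sequence of substitutions $\theta^i=(\theta^i_n)_n$, such that:
\begin{description}
\item[(U1)] all symbols that are auxiliary for $top(l_i)$ are UC;
\item[(U2)] the arguments of $l_i\theta^i$ and $v_i\theta^i$ are UC on $D$, and so is $\theta^i(x)$ for every free or bound variable $x$ of $r_i$;
\item[(U3)] $w\theta^i$ is divergent on $D$ for every base-type subterm $w$ of $r_i$ that contains $v_i$;
\item[(U4)] $v_i^\sharp\theta^i_n\to^*l_{i+1}^\sharp\theta^{i+1}_n$ for almost all $n\in D$.
\end{description}
It is a uniform chain \emph{for} a component $C$ if all its pairs are in $C$ and each pair of $C$ occurs infinitely often. If there is no such chain, $C$ is \emph{uniformly non-looping}.
\end{definition}

Condition (U3) records the context of each call. This information is absent from ordinary chains, and the bar criterion depends on it.

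\begin{theorem}\label{th:sdp}
Let $R$ be a finite PFP-HRS with a set of guards. If all components are uniformly non-looping, then $R$ is terminating.
\end{theorem}

\begin{proof}
Suppose that $R$ is not terminating. By Lemma \ref{lm:uc}(2,3), some symbol is not UC. Since $\Sigma$ is finite, we can choose such a symbol $f_0$ so that every non-UC symbol reachable from $f_0$ also reaches $f_0$.

At stage $i$ we have a symbol $f_i$ reachable from $f_0$, a current set, and sequences $\ol t$ that are UC on this set while $f_i(\ol t)$ is not bounded on it. Thus $f_i$ is not UC, and $f_i\leadsto^*f_0$. A symbol auxiliary for $f_i$ is reachable from $f_0$ and does not reach $f_0$, so it is UC. This gives (U1).

Lemma \ref{lm:uc}(4) yields a rule $l_i\to r_i$, a sequence $\theta$ restricted to $FV(l_i)$, and a smaller current set on which $r_i\theta$ diverges. The arguments of $l_i\theta$ are reducts of $\ol t$, so they are UC. By Lemma \ref{lm:safe} and the PFP property, $\theta(x)$ is UC for all $x\in FV(r_i)$. The bound variables of $r_i$ are mapped to themselves, so their values are UC too.

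We now go down from the root of $r_i$, keeping a base-type subterm $w$ with $w\theta$ divergent. Suppose that an argument $\lambda\ol x.w'$ of $w$ has an instance that is not UC on the current set. Then there are sequences $\ol u$ and a set, almost included in the current one, on which $\ol u$ are UC and $w'\theta[\ol x:=\ol u]$ diverges. We continue with $w'$, this substitution and this set. The instances of $l_i$ and of the subterms already visited do not change.

The process stops at a subterm $v_i=a(\ol w)$ such that all of $\ol w\theta$ are UC. The top $a$ is not a variable, since $\theta(a)$ would be UC and $v_i\theta$ would be bounded. By Lemma \ref{lm:safe}, the same reasoning shows that no $a(w_1,\dots,w_j)$ is safe for $l_i$. By Lemma \ref{lm:uc}(4), $a$ is defined. Hence $v_i$ is the call of a pair $p_i$. We let $\theta^i$ be the final $\theta$, and start stage $i+1$ with $f_{i+1}=a$ and the arguments $\ol w\theta^i$.

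The current sets decrease with respect to $\subseteq^*$, so some infinite $D$ is almost included in all of them. This gives a uniform chain. There are finitely many pairs, so a final segment of this chain is a uniform chain for a component.
\end{proof}

By (U4), the theorem also holds for any finer graph that keeps an arc whenever an instance of $v^\sharp$ rewrites to an instance of $l'^\sharp$.

\begin{proposition}\label{pr:subterm}
A component that satisfies the subterm criterion is uniformly non-looping.
\end{proposition}

\begin{proof}
Given a uniform chain for it, let $M_i$ be the least number that bounds the height of the selected argument of $l_i\theta^i_n$ for almost all $n\in D$. It exists by (U2). By (U4) and Lemma \ref{lm:height}(1,2), we have $M_{i+1}\le M_i$, with strict inequality infinitely often. This is impossible.
\end{proof}

\section{Argument Filterings and the Bar Criterion}

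An argument filtering \cite{AG00,SKB11} is normally used to select arguments that decrease. In this section, we use one to select arguments that converge.

\begin{definition}[Bar filtering]
A \emph{delay} for a rule is an elementary term
\[\lambda\alpha\,k\,\ol z.\,g(\alpha,k,\ol w)\]
where $g$ is a guard and $\alpha$ does not occur in $\ol w$.

A \emph{bar filtering} for a component $C$ assigns to the marked symbols of $C$ lists of argument positions, all of the same length $m\ge0$. In every pair of $C$, the selected arguments on the left must be variables $Q_1,\dots,Q_m$, and the $j$-th selected argument on the right must be
\[Q_j\qquad\text{or}\qquad Q_j\circ e_1\circ\dots\circ e_\ell\quad(\ell\ge1),\]
where $e_1,\dots,e_\ell$ are delays for the rule of the pair. The index $j$ is a \emph{growing column} if the second form occurs in some pair of $C$, and a \emph{fixed column} otherwise.
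\end{definition}

Since rewriting is allowed under abstractions, an argument must terminate even if it is never consulted. We ensure this by letting a bound variable block each recursive call. This is a syntactic form of Vogel's trick \cite{Vog76,Ber05}.

\begin{definition}[Inert and steady subterms]
Let $l\to r$ be a rule. A subterm $u$ of $r$ is \emph{inert} if each base-type subterm of $u$ is either elementary or of the form $f(\ol w)$, where $f\in\Sigma$ and the following holds: for every rule $f(\ol{l'})\to r'$, there is $j$ such that $top(l'_j)\in\Sigma$ and $w_j$ is a base-type variable bound in $u$.

Now let $l\to r$ be the rule of a pair in a component with a bar filtering. A base-type subterm $S$ of $r$ is \emph{steady} for this pair if it is built recursively from the following two forms:
\begin{itemize}
\item $\lambda\ol x.a(S_1,\dots,S_\ell)$, where $a$ is a symbol auxiliary for $top(l)$, a variable bound in $S$, or the variable $Q_j$ of a fixed column;
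\item $\lambda\ol x.Q_j(u,S_2,\dots,S_\ell)$, where $j$ is a growing column, $u$ is inert, and no free variable of $u$ is bound in $S$.
\end{itemize}
We call each such $u$ a \emph{tail} of $S$ for column $j$.
\end{definition}

\begin{definition}[Bar criterion]
A component satisfies the \emph{bar criterion} if it has a bar filtering such that the call of some pair lies in a subterm that is steady for that pair.
\end{definition}

\begin{theorem}\label{th:bar}
Let $R$ be a finite PFP-HRS with a set of guards. A component that satisfies the bar criterion is uniformly non-looping. Hence $R$ is terminating if every component satisfies the subterm criterion or the bar criterion. It is decidable whether a finite PFP-HRS has a set of guards with this property.
\end{theorem}

We give some examples before the proof.

\begin{example}
The pairs of $R_{\sym{prod}}$ that lie in components are (\ref{eq:pair}), two pairs from $\sym{prod}^\sharp$ to $\sym{move}^\sharp$, and
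\begin{align*}
\sym{prod}^\sharp(E,N,Q,\s(K))&\to\sym{rest}^\sharp(E,N,Q,\sym{move}(E,N,Q),K),\\
\sym{rest}^\sharp(E,N,Q,X,K)&\to\sym{prod}^\sharp(E,\s(N),Q\circ\pre X,K).
\end{align*}
These last two pairs form the only component without (\ref{eq:pair}), and it satisfies the subterm criterion on the last argument. For the other components we select the third argument, which is a growing column. The call of (\ref{eq:pair}) lies in
\[Q\bigl(\lambda j.\sym{cons}(\lambda k.\sym{prod}(E,\s(N),Q\circ\pre x,k),j,x)\bigr).\]
This term is steady, because $j$ blocks $\sym{cons}$ and $k$ blocks $\sym{prod}$. Hence $R_{\sym{prod}}$ terminates. The same check works for moves of any simple type.

We may also add the following rules, which are outside the format of \cite{Ber05,CS07}:
\begin{gather*}
\sym{eq}(X,X)\to0,\qquad\sym{or}(X,Y)\to X,\qquad\sym{or}(X,Y)\to Y,\\
\sym{diff}(\lambda x.\sin(F\,x),Y)\to\sym{diff}(F,Y)\times\cos(F\,Y).
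\end{gather*}
The only new component satisfies the subterm criterion, so the union terminates.
\end{example}

\begin{example}
Modified bar recursion, in the form considered in \cite{Ber05}, is the equation
\[\Phi(x_0,\dots,x_{n-1})=Y\bigl(\lambda k.\text{ if }k<n\text{ then }x_k\text{ else }G(k,\lambda x.\Phi(x_0,\dots,x_{n-1},x))\bigr).\]
If we absorb the prefix into $Y$ and its length into $G$, we obtain the rules of $\sym{cons}$ together with
\[\left\{\begin{array}{rcl}
\sym{mbr}(Y,G)&\to&Y(\lambda k.\sym{ask}(Y,G,k))\\
\sym{ask}(Y,G,0)&\to&G(0,\lambda x.\sym{mbr}(Y\circ\pre x,G\circ\s))\\
\sym{ask}(Y,G,\s(K))&\to&G(\s(K),\lambda x.\sym{mbr}(Y\circ\pre x,G\circ\s))
\end{array}\right.\]
Every component contains the pair of the first rule and a pair in which $Y$ grows. The first right-hand side is then steady, so the system terminates.
\end{example}

The proof of Theorem \ref{th:bar} uses sequences that behave well at small indices only. Let $\alpha$ be a sequence of type $b\to\sigma$ with $b$ a base type, and let $d\in\N$. We call $\alpha$ \emph{$d$-computable} on $D$ if
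\begin{itemize}
\item $\alpha_n$ terminates for almost all $n\in D$, and
\item $\alpha\,k$ is UC on $D'$ whenever $D'\subseteq^*D$ and $h(k_n)<d$ for almost all $n\in D'$.
\end{itemize}
For $d=0$, only termination is required. The property is preserved by rewriting $\alpha$, by decreasing $d$, and by passing to $D'\subseteq^*D$. A sequence that is $d$-computable on $D$ for every $d$ is UC on $D$.

\begin{lemma}\label{lm:guard}
Let $g$ be a guard such that all symbols reachable from $g$ are UC. Suppose that $\alpha$ is $d$-computable on $D$, that $h(k_n)\le d$ for almost all $n\in D$, and that $\ol t$ are UC on $D$. Then the base-type sequence $g(\alpha,k,\ol t)$ is bounded on $D$.
\end{lemma}

\begin{proof}
We use induction on $d$, for all $g$ and $D$ at once. Suppose that the conclusion fails. Since the first argument is hidden, Lemma \ref{lm:uc}(4) applies. It gives a rule $g(A,l_2,\dots,l_\ell)\to r$, a set $D'$ and a sequence $\theta$ with $r\theta$ divergent on $D'$.

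On $D'$, the sequence $\theta(A)$ is $d$-computable. If $l_2\sqsupset u$, then $h(u\theta_n)<d$ for almost all $n\in D'$, by Lemma \ref{lm:height}(2). Every free variable of $r$ other than $A$ is safe for one of $l_2,\dots,l_\ell$, so its value is UC by Lemma \ref{lm:safe}.

We now repeat the induction of Lemma \ref{lm:uc}(3) on $r$. By Definition \ref{def:guard}(3), there are only two new cases, and in both the instances of $\ol w$ are UC by that induction.
\begin{itemize}
\item The instance of $A(u,\ol w)$ is bounded because $\theta(A)$ is $d$-computable.
\item If $g'(A,u,\ol w)$ occurs, then $d\ge1$. Its instance is bounded by the lemma for $d-1$.
\end{itemize}
So $r\theta$ is bounded on $D'$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:delay}
In a uniform chain, the following hold for every $i$.
\begin{enumerate}
\item Let $e$ be a delay for $l_i\to r_i$ whose free variables occur in $r_i$. If $\alpha$ is $d$-computable on $D'\subseteq^*D$, then $(e\theta^i)\alpha$ is $(d+1)$-computable on $D'$.
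\item If $u$ is an inert subterm of $r_i$, then $u\theta^i_n$ terminates for almost all $n\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, let $e=\lambda\alpha\,k\,\ol z.g(\alpha,k,\ol w)$. On any $D''\subseteq^*D'$, let us give $k$ a value whose height is almost always at most $d$, and give $\ol z$ UC values. The instances of $\ol w$ are UC by (U1), (U2) and Lemma \ref{lm:uc}(3). So the instance of the body is bounded by Lemma \ref{lm:guard}. Taking fresh variables for $k$ and $\ol z$ shows also that $(e\theta^i)\alpha$ terminates at almost all indices in $D'$.

For item 2, let $\theta$ agree with $\theta^i$ on $FV(u)$ and send the variables bound in $u$ to distinct fresh variables. We show by induction that, for each base-type subterm $w$ of $u$, the term $w\theta_n$ terminates for almost all $n\in D$. If $w$ is elementary, this follows from (U1), (U2) and Lemma \ref{lm:uc}(2,3). Otherwise, the arguments of $w\theta_n$ terminate by the induction hypothesis. Moreover, $w\theta_n$ has no root reduct, since each rule requires a function symbol at a position that holds a base-type variable.
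\end{proof}

The next lemma is the continuity argument. It turns the index $i$ of the chain into the index $n$ of a new sequence.

\begin{lemma}[Limit lemma]\label{lm:limit}
Consider a uniform chain for a component $C$ with a bar filtering, and let $S$ be steady for $p\in C$. Then there is $M$ such that, for all but finitely many $i$ with $p_i=p$,
\[h(S\theta^i_n)\le M\quad\text{for almost all }n\in D.\]
\end{lemma}

\begin{proof}
For a column $j$, which we leave out of the notation, let $q^i$ be the $j$-th selected argument of $l_i\theta^i$. If the column is growing, the corresponding argument of $v_i\theta^i$ is $q^i\circ E^i$, where $E^i$ is a composite of zero or more instances of delays. For $i'\le i$ we put $E^{i',i}=E^{i'}\circ\dots\circ E^{i-1}$. An empty composite is the identity.

Fix $i$ with $p_i=p$. The following finitely many statements hold for almost all $n\in D$:
\begin{description}
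\item[(a)] $q^0_n\to^*q^i_n$ for each fixed column, and $q^0_n\circ E^{0,i}_n\to^*q^i_n$ for each growing column;
\item[(b)] $E^{i',i}_n(u\theta^i_n)$ terminates, for each growing column, each tail $u$ of $S$ for that column, and each $i'\le i$.
\end{description}
Indeed, (a) follows from (U4) and Proposition \ref{pr:subst}. For (b), the sequence $u\theta^i$ is $0$-computable by Lemma \ref{lm:delay}(2), and delays preserve this by Lemma \ref{lm:delay}(1).

Suppose that the lemma fails. Then we can choose $i_0<i_1<\cdots$ and elements $n_0<n_1<\cdots$ of $D$ such that, for every $M$, we have $p_{i_M}=p$, statements (a) and (b) hold at $(i_M,n_M)$, and $h(S\theta^{i_M}_{n_M})>M$. Let $D^*=\{n_0,n_1,\dots\}$. For $n=n_M$, we put $i(n)=i_M$ and $\theta^*_n=\theta^{i(n)}_n$. Then $S\theta^*$ is divergent on $D^*$. We show that it is also bounded on $D^*$.

For a fixed column $j$, the sequence $\theta^*(Q_j)$ is a reduct of $q^0$ on $D^*$, by (a). So it is UC on $D^*$.

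For a growing column $j$ and a tail $u$ for it, we define
\[\beta_n=E^{0,i(n)}_n(u\theta^*_n)\qquad(n\in D^*).\]
Let $d\in\N$. Every pair of $C$ occurs infinitely often, so there is $i'$ such that $E^{0,i'}$ consists of at least $d$ delays. For almost all $n\in D^*$ we have $i(n)\ge i'$, and then
\[\beta_n=E^{0,i'}_n(\beta'_n),\qquad\text{where }\beta'_n=E^{i',i(n)}_n(u\theta^*_n).\]
By (b), $\beta'$ is $0$-computable on $D^*$. Applying Lemma \ref{lm:delay}(1) to the finitely many delays in $E^{0,i'}$, we see that $\beta$ is $d$-computable on $D^*$. Since $d$ was arbitrary, $\beta$ is UC on $D^*$, and hence so is $q^0\beta$. By (a), $q^0\beta$ rewrites to $\theta^*(Q_j)\,(u\theta^*)$ on $D^*$. So the latter is UC on $D^*$.

Finally, we follow the construction of $S$ as in Lemma \ref{lm:uc}(3), giving UC values to the variables bound in $S$. This does not change the instances of the tails. Auxiliary symbols are UC by (U1), and the remaining heads were treated above. Hence $S\theta^*$ is bounded on $D^*$, a contradiction.
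\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bar}]
Suppose that the call of $p\in C$ lies in a steady subterm $S$, and that there is a uniform chain for $C$. By (U3), $S\theta^i$ is divergent on $D$ for each of the infinitely many $i$ with $p_i=p$. This contradicts Lemma \ref{lm:limit}. Termination follows from Theorem \ref{th:sdp} and Proposition \ref{pr:subterm}.

There are finitely many candidate sets of guards, components, selections of argument positions, and subterms; repeating a column adds nothing. All the conditions on them are syntactic, which gives decidability.
\end{proof}

\section{Usable Rules}

Usable rules \cite{GTSF06,HM07} restrict the rules that have to be considered between two pairs of a chain. By Lemma \ref{lm:limit}, the instances of a steady term have a common bound, however much the functional arguments grow. In this section, we use this to replace steady terms by first-order variables. As in \cite{FK11}, the resulting problem can be passed to a first-order prover.

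For each base type $b$, we take a fresh variable $Z_b$ and fresh symbols $\bot_b:b$ and $\sym c_b:b\to b\to b$. Let $C_e$ consist of the rules $\sym c_b(X,Y)\to X$ and $\sym c_b(X,Y)\to Y$.

Let $\nu$ assign to every symbol, marked or not, a list of positions of base-type arguments. The term $\nu(t)$ is obtained from $t$ by deleting all other arguments of symbols. For $t$ of base type, $\nu(t)$ is \emph{first-order} if all its variables have base type.

\begin{definition}[First-order criterion]
Let $C$ be a component with a bar filtering, possibly with no columns. In each pair $l^\sharp\to v^\sharp$ of $C$, we choose some disjoint steady proper subterms of $v$, and replace each by the variable $Z_b$ of its type. Let $w^\sharp$ be the result. We then append all the $Z_b$ as extra arguments to both sides of $\nu(l^\sharp)\to\nu(w^\sharp)$. The pairs obtained form the set $C^\circ$.

The \emph{usable} symbols form the least set containing the defined symbols of each $\nu(w^\sharp)$, and those of $\nu(r')$ for each rule $l'\to r'$ of a usable symbol. The set $\U$ consists of the corresponding rules $\nu(l')\to\nu(r')$. Extra variables on their right-hand sides may be instantiated arbitrarily.

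The component $C$ satisfies the \emph{first-order criterion} if the choices can be made so that:
\begin{enumerate}
\item $C^\circ$ and $\U$ are first-order;
\item there is no infinite sequence of pairs $s_i\to t_i$ in $C^\circ$, using each pair infinitely often, with first-order substitutions $\gamma_i$ such that $t_i\gamma_i\to^*_{\U\cup C_e}s_{i+1}\gamma_{i+1}$.
\end{enumerate}
\end{definition}

The second condition holds, in particular, if a first-order reduction pair orients $\U\cup C_e$ weakly, each pair of $C^\circ$ weakly or strictly, and at least one pair strictly.

\begin{theorem}\label{th:fo}
Let $R$ be a finite PFP-HRS with a set of guards. A component that satisfies the first-order criterion is uniformly non-looping. Hence $R$ is terminating if each component satisfies the subterm, bar or first-order criterion.
\end{theorem}

\begin{example}
We represent a finite sequence by its length $N$ and by the operator $P$ that prepends it, in the manner of \cite{Hug86}. Let $o=\lambda k\,\ol z.0$. Spector's bar recursion is then given by the rules of $\sym{cons}$ and
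\[\left\{\begin{array}{rcl}
\sym{sp}(Y,G,H,P,N)&\to&\sym{test}(\sym{lt}(Y(Po),N),Y,G,H,P,N)\\
\sym{test}(\sym{true},Y,G,H,P,N)&\to&G(N,Po)\\
\sym{test}(\sym{false},Y,G,H,P,N)&\to&H(N,Po,\lambda x.\sym{sp}(Y,G,H,P\circ\pre x,\s(N)))\\
\sym{lt}(M,0)&\to&\sym{false}\\
\sym{lt}(0,\s(N))&\to&\sym{true}\\
\sym{lt}(\s(M),\s(N))&\to&\sym{lt}(M,N)
\end{array}\right.\]
The component of $\sym{lt}$ satisfies the subterm criterion. For the other component, the subterm $Y(Po)$ makes all rules usable in the sense of \cite{SKB11}. However, it is steady when $Y$ is a fixed column and $P$ a growing one. After filtering, $\U$ consists of the rules of $\sym{lt}$. Omitting the unused variable $Z_{\sym{bool}}$, we obtain the pairs
\[\sym{sp}^\sharp(N,Z)\to\sym{test}^\sharp(\sym{lt}(Z,N),N,Z),\qquad
\sym{test}^\sharp(\sym{false},N,Z)\to\sym{sp}^\sharp(\s(N),Z).\]
After $i$ rounds, the instance of $N$ begins with $i$ symbols $\s$. To reach $\sym{false}$, the instance of $\sym{lt}(Z,N)$ must then remove at least $i$ symbols $\s$ from its first argument. No rule of $\U\cup C_e$ increases the number of these symbols, so $i$ is bounded by their number in the first instance of $Z$. Hence the system terminates.
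\end{example}

To prove Theorem \ref{th:fo}, we use a variant of the interpretation in \cite{GTSF06,HM07,SKB11}, which goes back to Gramlich \cite{Gra94}. The additional point is that terms of bounded height have only finitely many interpretations.

Let $\Delta$ be the set of defined symbols that are not usable. We fix a total order on first-order terms and omit type subscripts. For a finite set $T=\{u_1<\dots<u_\ell\}$ of terms of one type, let $Red(T)=\sym c(u_1,\dots\sym c(u_\ell,\bot)\dots)$. This term rewrites with $C_e$ to each element of $T$, and to $Red(T')$ for each $T'\subseteq T$.

For $t=f(\ol t)$, let $J(t)$ be $f$ applied to the terms $I(t_j)$ with $j$ in $\nu(f)$. For a base-type term $t$ of finite height, let
\[I(t)=\begin{cases}
\bot&\text{if $top(t)$ is a variable,}\\
J(t)&\text{if }top(t)\in\Sigma\setminus\Delta,\\
\sym c\bigl(J(t),Red(\{I(u)\mid t\Rightarrow u\})\bigr)&\text{if }top(t)\in\Delta,
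\end{cases}\]
where $t\Rightarrow u$ means that $t$ rewrites to $u$ by a reduction ending with a visible step. Base-type arguments are visible, so all recursive uses of $I$ are on terms of smaller height. By induction on $M$, the map $I$ is well defined on terms of height at most $M$, and
\[T_{M,b}=\{I(t)\mid t\text{ has type $b$ and }h(t)\le M\}\]
is finite. We write $\theta^I(x)=I(\theta(x))$ whenever this is defined.

\begin{lemma}\label{lm:I}
The following hold for terms of base type.
\begin{enumerate}
\item If $\nu(w)$ is first-order and $w\theta$ has finite height, then $I(w\theta)\to^*_{C_e}\nu(w)\theta^I$. The two terms are equal if $\nu(w)$ contains no symbol of $\Delta$.
\item If $t$ has finite height and $t\to u$, then $I(t)\to^*_{\U\cup C_e}I(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows by induction on $w$, using $\sym c(X,Y)\to X$ at each symbol of $\Delta$.

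We prove item 2 by induction on $t$. If $top(t)$ is a variable, both sides are $\bot$. Otherwise, a step inside an argument gives $J(t)\to^*_{\U\cup C_e}J(u)$, because either the argument is deleted by $\nu$ or the induction hypothesis applies to it.

If $top(t)\notin\Delta$, it remains to consider a root step $l\theta\to r\theta$. Then $top(l)$ is usable and $\nu(r)$ contains no symbol of $\Delta$. By item 1,
\[I(l\theta)\to^*_{C_e}\nu(l)\theta^I\to_{\U}\nu(r)\theta^I=I(r\theta).\]

Suppose that $top(t)\in\Delta$. If the step is visible, then $t\Rightarrow u$, so $I(t)\to^*_{C_e}I(u)$. If it is hidden, it takes place inside an argument, and $u\Rightarrow u'$ implies $t\Rightarrow u'$. So each argument of $\sym c$ in $I(t)$ rewrites to the corresponding argument in $I(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fo}]
Suppose that there is a uniform chain for $C$. By Lemma \ref{lm:limit}, after dropping finitely many pairs, there is one $M$ such that $h(S\theta^i_n)\le M$ for every $i$, every chosen steady subterm $S$ of $v_i$, and almost all $n\in D$.

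Let $w_i^\sharp$ be $v_i^\sharp$ with these subterms replaced. Let $V_i$ be the set of variables of $\nu(l_i^\sharp)$ and $\nu(w_i^\sharp)$ other than the $Z_b$. By (U2), their instances under $\theta^i$ are bounded on $D$. So, apart from finitely many $n\in D$, the restriction of $(\theta^i_n)^I$ to $V_i$ is defined and ranges over a finite set. We choose infinite sets $D\supseteq D_0\supseteq D_1\supseteq\cdots$ such that this restriction has a constant value $\gamma_i$ on $D_i$. We extend $\gamma_i$ by $\gamma_i(Z_b)=Red(T_{M,b})$.

For a sufficiently large $n\in D_{i+1}$, we then have
\[\nu(w_i^\sharp)\gamma_i\ \to^*_{C_e}\ J(v_i^\sharp\theta^i_n)\ \to^*_{\U\cup C_e}\ J(l_{i+1}^\sharp\theta^{i+1}_n)\ \to^*_{C_e}\ \nu(l_{i+1}^\sharp)\gamma_{i+1}.\]
The first reduction extracts each $I(S\theta^i_n)$ from $Red(T_{M,b})$, and uses the fact that $\nu(w_i^\sharp)$ contains no symbol of $\Delta$. The second follows from (U4) and Lemma \ref{lm:I}(2), and the third from Lemma \ref{lm:I}(1). The terms $\gamma_i(Z_b)$ do not depend on $i$. Appending them gives a sequence that the criterion excludes.
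\end{proof}

In the ordinary method, usable rules only make proofs easier, and the non-loopingness of a component may be established by any means. In the presence of the bar criterion, some restriction on the other proofs is necessary. By an \emph{ordinary chain} we mean a sequence of pairs with single substitutions such that $v_i^\sharp\theta_i\to^*l_{i+1}^\sharp\theta_{i+1}$. A component with no infinite ordinary chain is non-looping in the sense of \cite{SKB11}.

\begin{proposition}\label{pr:kleene}
There is a non-terminating finite orthogonal PFP-HRS in which every component satisfies the subterm criterion, satisfies the bar criterion, or has no infinite ordinary chain.
\end{proposition}

\begin{proof}
Let $T$ be Kleene's tree, an infinite primitive recursive tree of binary words with no infinite recursive path \cite{TvD88}. We represent words with a constant $\varepsilon$ and constructors $\sym b_0,\sym b_1$ that append a bit. By first-order structural recursion, we define the length function $\sym{len}$ and a symbol $\sym{tree}$ such that $\sym{tree}(t)\to^*\sym{true}$ exactly when $t$ rewrites to a word of $T$. For the latter, we combine the membership test with a traversal of the whole argument. We add these rules to $R_{\sym{prod}}$, together with
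\[\left\{\begin{array}{rcl}
\sym{run}(A,W)&\to&\sym{step}(\sym{tree}(W),A(\sym{len}(W)),A,W)\\
\sym{step}(\sym{true},0,A,W)&\to&\sym{run}(A,\sym b_0(W))\\
\sym{step}(\sym{true},\s(X),A,W)&\to&\sym{run}(A,\sym b_1(W))
\end{array}\right.\]

Only the components of $\sym{run}$ and $\sym{step}$ remain to be checked. Suppose that they have an infinite ordinary chain, starting at $\sym{run}^\sharp(\alpha,t)$. Let $t_i$ be $t$ extended by the first $i$ bits appended along the chain. The term $\alpha(\sym{len}(t_i))$ rewrites to $0$ if the next bit is $0$, and to a term with top $\s$ otherwise. By confluence it cannot do both, so the bits can be computed by enumerating reducts. Also $\sym{tree}(t_i)\to^*\sym{true}$ for all $i$. This gives a recursive path in $T$, a contradiction.

Now let $E=\lambda n\,p.z(p(0),p(\s(0)))$, with $z$ a variable. For a word $w=w_1\cdots w_n$, we put
\[Q_w=(\lambda\alpha.\sym{run}(\alpha,\varepsilon))\circ\pre{w_1}\circ\dots\circ\pre{w_n},\qquad
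u_w=Q_w(\lambda k.\sym{prod}(E,\s^n(0),Q_w,k)).\]
If $w\in T$, then $\sym{run}$ reads all of $w$ and asks for one more element. So $u_w$ rewrites to a term containing $\sym{prod}(E,\s^n(0),Q_w,0)$, which rewrites in two steps to $z(u_{w0},u_{w1})$. By K\"onig's lemma, $T$ has an infinite path, and this path yields an infinite reduction.
\end{proof}

The finiteness of $R$ cannot be dropped from Theorem \ref{th:bar} either. The rules $\sym{any}\to\s^n(0)$, for $n\in\N$, create no pair. Yet the last paragraph of the proof, with $\lambda\alpha.\alpha(\sym{any})$ in place of $\lambda\alpha.\sym{run}(\alpha,\varepsilon)$, shows that adding them to $R_{\sym{prod}}$ destroys termination.

\section{Strength of the Method}

An orthogonal HRS with constructors $0$ and $\s$ \emph{computes} $\varphi:\N\to\N$ if it has a symbol $\sym{main}$ such that $\sym{main}(\s^n(0))\to^*\s^{\varphi(n)}(0)$ for all $n$. A function is \emph{provably recursive} in a theory if it is computed by an algorithm whose totality the theory proves. We write $Z_2$ for full second-order arithmetic.

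\begin{theorem}\label{th:strength}
Let $\varphi:\N\to\N$.
\begin{enumerate}
\item The function $\varphi$ is provably recursive in $Z_2$ if and only if it is computed by a finite orthogonal PFP-HRS in which, for some set of guards, every component satisfies the subterm criterion or the bar criterion.
\item The function $\varphi$ is provably recursive in Peano arithmetic if and only if it is computed by a finite orthogonal PFP-HRS in which every component satisfies the subterm criterion.
\end{enumerate}
\end{theorem}

The second item follows by standard arguments and is included for comparison. We first recall the results that we use.

G\"odel's system $\mathsf T$ has $0$, $\s$ and a primitive recursor at each simple type over $\nat$. For a sequence $\xi:\nat\to\rho$, let $\xi|n$ agree with $\xi$ below $n$ and be zero from $n$ on. Let $(\xi|n)*x$ be $\xi|n$ with its value at $n$ changed to $x$. Spector's bar recursor, for an element type $\rho$ and any result type, satisfies
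\[B(Y,G,H,n,\xi)=\begin{cases}
G(n,\xi|n)&\text{if }Y(\xi|n)<n,\\
H(n,\xi|n,\lambda x.B(Y,G,H,n+1,(\xi|n)*x))&\text{otherwise.}
\end{cases}\]
We use the following facts.
\begin{itemize}
\item The total continuous functionals are the extensional quotient of the hereditarily total elements of the Scott model over the flat domain of natural numbers. They form a model of $\mathsf T$ with bar recursors \cite{Sca71,LN15}.
\item Every provably recursive function of $Z_2$ is the value in this model of a closed term of $\mathsf T$ with bar recursors \cite{Spe62}. For Peano arithmetic, a term of $\mathsf T$ suffices \cite{God58}.
\item Adding the scheme of dependent choice to $Z_2$ proves no new arithmetical sentence \cite[Section VII.6]{Sim09}. The system $\mathsf{ACA}_0$ is conservative over Peano arithmetic \cite[Section IX.1]{Sim09}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:strength}]
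\emph{Upper bounds.} Fix an HRS as in item 1. Terms are coded by numbers, and sequences and index sets by sets of numbers. The normalization of simply-typed $\lambda$-terms and Proposition \ref{pr:subst} are provable in arithmetic. At each fixed type, uniform computability is a formula of $Z_2$.

The proofs in Sections 3 and 4 show that every symbol of this HRS is UC. They need the predicate only at finitely many types: the subtypes of the types occurring in the signature and rules, and the types $b\to b'$ used in Lemma \ref{lm:safe}. Inductions on types and on the terms in the rules therefore unfold into finite arguments. The remaining inductions are on numbers, and the chain is obtained by dependent choice. So $Z_2$ with dependent choice proves that $\sym{main}$ is UC, and hence that $\sym{main}(\s^n(0))$ terminates for all $n$. Rewriting with patterns is effective, so reducing this term to normal form is an algorithm for $\varphi$. Its totality is arithmetical, and therefore provable in $Z_2$.

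For item 2, take $\G=\emptyset$. Rewriting is finitely branching, so a term terminates exactly when its height is finite. The proofs of Theorem \ref{th:sdp} and Proposition \ref{pr:subterm} then go through with single terms in place of sequences, reading ``terminating'' for ``bounded'' and ``non-terminating'' for ``divergent''. This is the usual computability argument of \cite{KISB09,SKB11}. Computability at each fixed type is now arithmetical, and every choice can be made by taking a least code. So the argument can be carried out in $\mathsf{ACA}_0$.

\emph{Lower bounds.} Let $t$ be a closed term denoting $\varphi$. We take the rules of $\sym{cons}$ and the following rules, at the finitely many types needed below. The list $Y,G,H,P,W,N,\ol z$ is abbreviated to $\ol V$.
\[\left\{\begin{array}{rcl}
\sym{rec}(0,X,F)&\to&X\\
\sym{rec}(\s(N),X,F)&\to&F(N,\sym{rec}(N,X,F))\\
\sym{less}(M,0,X,X')&\to&X'\\
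\sym{less}(0,\s(N),X,X')&\to&X\\
\sym{less}(\s(M),\s(N),X,X')&\to&\sym{less}(M,N,X,X')\\
\sym{br}(\ol V)&\to&\sym{less}\bigl(Y(Po),N,G(N,Po,\ol z),\\
&&\qquad W(\lambda k.\sym{wait}(k,\ol V),Y(Po))\bigr)\\
\sym{wait}(\s(K),\ol V)&\to&\sym{wait}(K,\ol V)\\
\sym{wait}(0,\ol V)&\to&H\bigl(N,Po,\lambda x.\sym{br}(Y,G,H,P\circ\pre x,W\circ\pre0,\s(N)),\ol z\bigr)
\end{array}\right.\]
The variable $W:(\nat\to\nat)\to\nat\to\nat$ holds a prefix of $N$ zeros. It lets the index $Y(Po)$ through only when the stopping test fails. In $t$, we replace each primitive recursor by $\sym{rec}$, and each bar recursor by
\[\lambda YGHn\xi.\,\sym{br}\bigl(Y,G,H,\ \sym{rec}(n,\mathit{id},\lambda i\,p.\,p\circ\pre{\xi\,i}),\ \sym{rec}(n,\mathit{id},\lambda i\,w.\,w\circ\pre0),\ n\bigr),\]
where $\mathit{id}=\lambda\alpha.\alpha$. Let $t'$ be the result. We add the rule $\sym{main}(N)\to t'N$.

This HRS is finite, orthogonal and PFP, and the symbols $\sym{cons}$ form a set of guards. The components that do not involve $\sym{br}$ satisfy the subterm criterion. In the others, $Y$ is a fixed column and $P,W$ are growing columns. The subterm $W(\lambda k.\sym{wait}(k,\ol V),Y(Po))$ is steady, with tails $\lambda k.\sym{wait}(k,\ol V)$ and $o$. So these components satisfy the bar criterion, and the HRS terminates by Theorem \ref{th:bar}.

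To see that it computes $\varphi$, we read the rules as recursive definitions by cases and take their least solution in the Scott model. Each rule is a valid equation when its base-type variables denote numbers. For numbers $M$ and $N$, the function $\sym{less}$ returns its third argument if $M<N$ and its fourth otherwise, whatever the other one is.

Fix total $Y,G,H$. For a list $\ol x=x_0,\dots,x_{n-1}$ of total elements, let $P=\pre{x_0}\circ\dots\circ\pre{x_{n-1}}$ and
\[F(\ol x)=\sym{br}(Y,G,H,P,\pre0^n,n).\]
The element $Po$ is total and represents $\ol x$ followed by zeros. If $Y(Po)<n$, then $F(\ol x)=G(n,Po)$. Otherwise, $\pre0^n$ passes the number $Y(Po)-n$ to $\sym{wait}$, which counts it down. Then $F(\ol x)=H(n,Po,\lambda x.F(\ol x,x))$.

We claim that $F(\ol x)$ is total and represents $B(Y,G,H,n,Po)$. If this fails for $\ol x$, then $Y(Po)\ge n$ and it fails for some extension of $\ol x$ by a total element. Repeating this gives a total sequence $\xi$ with $Y(\xi|n)\ge n$ for all large $n$. But $Y(\xi|n)=Y(\xi)$ for all large $n$, by continuity. This proves the claim, so $t'$ represents $\varphi$.

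Finally, consider a closed term of type $\nat$ that is not a numeral. It has a closed subterm with a defined top whose base-type arguments are all numerals. This subterm is a redex, and contracting it preserves the value of the term. By termination, $\sym{main}(\s^n(0))$ therefore rewrites to the numeral of its value $\varphi(n)$. This proves item 1. For item 2, only the rules of $\sym{rec}$ and $\sym{main}$ are needed.
\end{proof}

\section{Conclusion}

We have added a decidable continuity criterion to the static dependency pair method for finite PFP-HRSs. For orthogonal systems, it raises the class of functions obtained with the subterm criterion from that of Peano arithmetic to that of second-order arithmetic. The same limit argument removes steady applications of functional variables before usable rules are computed.

Several questions remain open. The criterion recognizes prefixes built by composition. It does not recognize the presentations with lists and an access function used in \cite{Ber05,CS07}, nor recursions that update a function at arbitrary points, such as the functional of \cite{BBC98}. Like \cite{SKB11}, we do not treat recursion through constructors with functional arguments, which would require combining uniform computability with the inductive interpretations of \cite{Bla00,FK19}. Finally, we admit reduction pairs only after filtering to first order. In view of Proposition \ref{pr:kleene}, it would be useful to know which higher-order reduction pairs establish uniform non-loopingness.

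\end{document}
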